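\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\bn}{\mathbf n}
\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\mathbf l}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\Rn}{\mathbf R_{\mathbf n}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbb I}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\begin{document}
\title{\bf\Large Exact deviation rates in the almost sure limit theorem\\ for the maximum of random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} We determine how fast the logarithmic averages in the almost sure limit theorem for the maximum of a nonstationary random field on $\mathbb Z_+^d$, $d\ge2$, can concentrate. We assume continuous marginals, exceedance probabilities of comparable size, and rectangles whose sides have asymptotically proportional logarithms. Under a decoupling condition with superpolynomially small error, lower deviations are only polynomially rare, and the exact exponent is a quantile of a weighted sum of $d$ uniform variables. For independent fields we also find the moderate lower deviations, which have a phase transition. For normal fields with correlations bounded away from $\pm1$, the exact exponent holds if the correlations at distance $t$ are $o((\log t)^{-2})$. A stationary example shows that $O((\log t)^{-2})$ is not enough.
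\end{quote}

\section{Introduction}

The almost sure central limit theorem of Brosamler (1988), Schatte (1988) and Lacey and Philipp (1990) recovers the normal law from one trajectory of a random walk, by averaging with the weights $1/k$. Its counterpart for maxima of i.i.d.\ variables is due to Fahrner and Stadtm\"uller (1998) and Cheng, Peng and Qi (1998). Choi (2010) and Tan and Wang (2014) carried it over to normal random fields, and Pereira and Tan (2015) considered general nonstationary fields.

Let $\mathbf X=\{X_\bi\}$ be a random field indexed by $\mathbb Z_+^d$, where $\mathbb Z_+=\{1,2,\dots\}$. Inequalities and logarithms of vectors are taken coordinatewise, $\|\cdot\|$ is the maximum norm, $\mathbf 1=(1,\dots,1)$, $|\bk|=k_1\cdots k_d$ and $\Rn=\{\bk:\mathbf 1\le\bk\le\bn\}$. Given levels $u_{\bk,\bi}$, $\bi\le\bk$, put
\[
p_{\bk,\bi}=P(X_\bi>u_{\bk,\bi}),\qquad B_\bk=\bigcap_{\bi\le\bk}\{X_\bi\le u_{\bk,\bi}\},
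\]
\[
L=\log|\bn|,\qquad V=\prod_{j=1}^d\log n_j,\qquad
T_\bn=\sum_{\bk\in\Rn}\frac{\ind_{B_\bk}}{|\bk|},\qquad A_\bn=\frac{T_\bn}{V}.
\]
For $d=2$, the theorem of Pereira and Tan (2015) asserts that
\begin{equation}\label{asclt}
A_\bn\to e^{-\tau}\quad\text{a.s.}
\end{equation}
if $\sum_{\bi\le\bk}p_{\bk,\bi}\to\tau$, the numbers $|\bk|p_{\bk,\bi}$ are bounded, and two dependence conditions $D^*$ and $D'$ hold. Zheng and Tan (2023) pointed out a gap in the use of $D^*$. They gave a version under a modified condition with an iterated logarithmic rate, which also allows missing observations. These theorems give no speed of convergence.

We ask how far (\ref{asclt}) can be improved to a quantitative statement. Since $T_\bn$ is a sum of about $V$ weakly correlated bounded blocks, one might expect deviations of $A_\bn$ to have probability $e^{-cV}$. For $d\ge2$ this is false even for i.i.d.\ fields, and we find the correct rate. For example, take an i.i.d.\ field in the plane with a continuous marginal and levels $u_{\bk,\bi}=u_\bk$ such that $P(B_\bk)=e^{-\tau}\in(0,1)$. Theorem \ref{main} gives
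\[
P\big(A_{(N,N)}\le(1-z)e^{-\tau}\big)=
\begin{cases}
N^{-\sqrt{2z}+o(1)},&0<z\le1/2,\\
N^{-2+\sqrt{2(1-z)}+o(1)},&1/2\le z\le1,
\end{cases}
\]
whereas deviations above $e^{-\tau}$ are rarer than every power of $N$. The reason is geometric. At a cost of $e^{-a}$ in probability, one large observation destroys the events $B_\bk$ for all $\log\bk$ in a simplex of side $a$, and the volume of this simplex is $a^d/d!$. The main work is to show that no cheaper mechanism exists.

As far as we know, the earlier quantitative results concern sequences. Berkes and Horv\'ath (2001) and Fahrner (2001) proved asymptotic normality and a strong invariance principle for logarithmic averages of i.i.d.\ maxima. March and Sepp\"al\"ainen (1997) and Heck (1998) proved large deviation principles for logarithmic averages of normalized sums. Their speed is $\log n$, and for $d=1$ the scales $L$ and $V$ coincide. Our simplices resemble the grains of a Boolean model. The large deviation theorem of Heinrich (2005) for such models needs an exponential moment of the grain volume, which fails here. The transition in Theorem \ref{mod} is of the kind found by Nagaev (1969) for i.i.d.\ sums with stretched exponential tails. Its variational formula and the truncation in its proof are modelled on that theory; see Brosset, Klein, Lagnoux and Petit (2020).

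Section 2 contains the results for general and for independent fields. In Section 3 we find the rate of correlation decay up to which normal fields have the same large deviations, and the optimal speed for slower decay of the form $(\log t)^{-1-\kappa}$. The two appendices contain the proofs.

\section{Main results}

We write $a\ll b$ for $a=O(b)$, and $a\asymp b$ if $a\ll b\ll a$. We use the following assumptions.
\begin{itemize}
\item[(H1)] $d\ge2$, and $\bn$ runs through a sequence along which $L\to\infty$ and $(\log n_j)/L\to\ell_j>0$ for each $j$.
\item[(H2)] Each $X_\bi$ has a continuous distribution function $F_\bi$. There are constants $0<c_0\le1\le C_0$ such that $c_0\le|\bk|p_{\bk,\bi}\le C_0$ and $p_{\bk,\bi}<1$ for all $\bi\le\bk$.
\item[(H3)] $P(B_\bk)\to e^{-\tau}$ as $\min_jk_j\to\infty$, where $0<\tau<\infty$.
\end{itemize}
By (H1), $V\asymp L^d$. The upper bound in (H2) is the boundedness assumption of Pereira and Tan (2015), and the lower bound is additional. Assumption (H3) is the distributional limit underlying (\ref{asclt}). For independent fields satisfying (H2), it is equivalent to $\sum_{\bi\le\bk}p_{\bk,\bi}\to\tau$.

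The variables $U_\bi=1-F_\bi(X_\bi)$ are uniform on $(0,1)$, and $\{X_\bi>u_{\bk,\bi}\}=\{U_\bi<p_{\bk,\bi}\}$ a.s. For $\bI\subset\Rn$ and an array $q=(q_\bi)$, let
\[
H(\bI,q)=\bigcup_{\bi\in\bI}\{U_\bi<q_\bi\}.
\]
Our dependence condition asks that such events decouple after a small change of levels.

\begin{definition}
For $0<\delta<1$, let $\beta_\bn(\delta)$ be the least $\beta\ge0$ such that
\begin{align}
P\Big(\bigcap_{j=1}^mH(\bI_j,q)\Big)&\le\prod_{j=1}^mP\big(H(\bI_j,e^{\delta}q)\big)+\beta,\label{dec1}\\
P\Big(\bigcap_{j=1}^mH(\bI_j,q)^c\Big)&\le\prod_{j=1}^mP\big(H(\bI_j,e^{-\delta}q)^c\big)+\beta\label{dec2}
\end{align}
whenever $m\le L^2$, the sets $\bI_1,\dots,\bI_m\subset\Rn$ are at mutual distances at least $|\bn|^\delta$, and $|\bn|^{-3}\le q_\bi<1$. The field satisfies condition $D^\sharp$ if $\beta_\bn(\delta)\ll|\bn|^{-K}$ for all fixed $\delta$ and $K$.
\end{definition}

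Independent and finitely dependent fields satisfy $D^\sharp$. More generally, suppose that the strong mixing coefficient between any two sets $\bI,\bJ$ at distance at least $t$ is at most $(\#\bI+\#\bJ)^C\alpha(t)$. Then $\beta_\bn(\delta)\le L^2|\bn|^C\alpha(|\bn|^\delta)$, so $D^\sharp$ holds if $\alpha$ decays faster than every power.

Let $W_1,\dots,W_d$ be independent and uniform on $[0,1]$, and put
\[
G(y)=P(\ell_1W_1+\dots+\ell_dW_d\le y).
\]
Since $\sum_j\ell_j=1$, $G$ restricts to an increasing homeomorphism of $[0,1]$.

\begin{theorem}\label{main}
Assume (H1)--(H3) and $D^\sharp$. Then
\begin{align}
\lim\frac1L\log P(A_\bn\le x)&=-G^{-1}(1-xe^\tau),&&0\le x<e^{-\tau},\label{low}\\
\lim\frac1L\log P(A_\bn\ge x)&=-\infty,&&x>e^{-\tau}.\label{up}
\end{align}
\end{theorem}

As independent fields are included, no stronger mixing assumption can improve the exponent in (\ref{low}). For these fields we can also treat the smaller scales.

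\begin{theorem}\label{mod}
Assume (H1)--(H3), let the $X_\bi$ be independent, and put $\sigma_\bn^2=\Var T_\bn$.
\begin{itemize}
\item[(i)] We have $\sigma_\bn^2\asymp V$, and $(T_\bn-ET_\bn)/\sigma_\bn$ is asymptotically standard normal. If $p_{\bk,\bi}$ does not depend on $\bi$, then
\[
\frac{\sigma_\bn^2}{V}\to\binom{2d}{d}e^{-2\tau}\sum_{m\ge1}\frac{\tau^m}{m^d\,m!}.
\]
\item[(ii)] If $v=v_\bn$ satisfies $v/\sqrt V\to\infty$ and $v/V\to0$, then
\[
-\log P(T_\bn\le ET_\bn-v)\sim J_\bn(v):=\min_{0\le w\le v}\Big\{\frac{(v-w)^2}{2\sigma_\bn^2}+(d!\,e^\tau w)^{1/d}\Big\}.
\]
\end{itemize}
\end{theorem}

Comparing the two terms shows that $J_\bn(v)\sim v^2/(2\sigma_\bn^2)$ if $v/V^{d/(2d-1)}\to0$, and that $J_\bn(v)\sim(d!\,e^\tau v)^{1/d}$ if this ratio tends to infinity. In the plane, the lower tail of $A_\bn$ thus stops being normal at deviations of order $L^{-2/3}$.

\begin{corollary}\label{as}
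Under the assumptions of Theorem \ref{mod}, $\limsup\sqrt V\,|A_\bn-e^{-\tau}|=\infty$ a.s.
\end{corollary}

\begin{rem}
By Theorem \ref{mod}(i), $\Var A_\bn\asymp V^{-1}$. Hence the estimate $\Var A_\bn\ll V^{-1-\epsilon}$ in the proof of Theorem 2.1 of Pereira and Tan (2015) fails for i.i.d.\ fields. Our proofs do not use that theorem.
\end{rem}

\section{Normal random fields}

Let $\mathbf X$ be a standardized normal field, not necessarily stationary, whose covariances satisfy
\begin{equation}\label{cov}
|r_{\bi,\bj}|\le\rho(\|\bi-\bj\|)\quad(\bi\ne\bj),\qquad\rho:[1,\infty)\to(0,1)\ \text{nonincreasing}.
\end{equation}
For $d=2$, the covariance condition in Section 3 of Pereira and Tan (2015) amounts to $\rho(t)\ll(\log t)^{-1-\kappa}$ for some $\kappa>0$. The value of $\kappa$ plays no part in (\ref{asclt}). It does determine the best speed of concentration, and $\kappa=1$ is critical.

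\begin{theorem}\label{gauss}
Let $\mathbf X$ be a standardized normal field satisfying (\ref{cov}). Assume (H1), (H2) and $\sum_{\bi\le\bk}p_{\bk,\bi}\to\tau\in(0,\infty)$ as $\min_jk_j\to\infty$.
\begin{itemize}
\item[(i)] If $\rho(t)(\log t)^2\to0$, then (\ref{low}) and (\ref{up}) hold.
\item[(ii)] If $\rho(t)\ll(\log t)^{-1-\kappa}$ with $0<\kappa\le1$, then for every $x>0$ there is $c>0$ such that, for large $\bn$,
\[
P(|A_\bn-e^{-\tau}|\ge x)\le\exp(-cL^\kappa).
\]
\end{itemize}
\end{theorem}

The next example shows that both parts are sharp. We write $\Phi$ for the standard normal distribution function and $\overline\Phi=1-\Phi$.

\begin{ex}\label{example}
Assume (H1), and let $0<\kappa\le1$ and $0<\tau<\infty$. Let $(w_m)_{m\ge0}$ be the probability weights proportional to $(m+1)^{-2-\kappa}$. Let $\mathbf X$ be the stationary standardized normal field with covariance function
\[
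r(\bi)=\sum_{m\ge0}w_m\prod_{j=1}^d\big(1-2^{-m}|i_j|\big)_+,
\]
and define $u_{\bk,\bi}=u_\bk$ by $\Phi(u_\bk)^{|\bk|}=e^{-\tau}$. Then the assumptions of Theorem \ref{gauss}(ii) hold. Moreover, there are $C,x_0>0$ such that, for each $0<x<x_0$ and all large $\bn$,
\begin{equation}\label{exlow}
\min\big\{P(A_\bn\le e^{-\tau}-x),\,P(A_\bn\ge e^{-\tau}+x)\big\}\ge\exp(-Cx^2L^\kappa).
\end{equation}
\end{ex}

So the speed $L^\kappa$ in part (ii) is optimal. For $\kappa=1$ the example violates (\ref{up}). It also violates (\ref{low}), because $G^{-1}(xe^\tau)\asymp x^{1/d}$ as $x\downarrow0$. Therefore $o((\log t)^{-2})$ cannot be replaced by $O((\log t)^{-2})$ in part (i).

\appendix
\section*{Appendix A: Proofs for Section 2}
\refstepcounter{section}

Estimates are meant for large $\bn$, and $C$ denotes constants that do not depend on $\bn$. For $s\in\mathbb R^d$ write $\langle s\rangle=s_1+\dots+s_d$, and let
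\[
\Delta(x,a)=\{s\in\mathbb R^d:s\ge x,\ \langle s-x\rangle\le a\}
\]
be the simplex with corner $x$ and size $a$. Let $\lambda$ be the uniform law on $\prod_j[0,\ell_j]$, so that $G(a)=\lambda(\Delta(0,a))$.

Define measures on $\Rn$ by $\mu(\{\bk\})=1/|\bk|$ and $\nu=\mu/V$. We have
\begin{equation}\label{harm}
\sum_{k=i}^l\frac1k\le1+\log(l/i).
\end{equation}
Hence the set of $\bk$ with $\log\bk$ in a given cube of side $a$ has $\mu$-measure at most $(a+1)^d$. The image of $\nu$ under $\bk\mapsto L^{-1}\log\bk$ converges weakly to $\lambda$, and $\nu(\Rn)\to1$. Approximation by a fine grid shows that the convergence is uniform over unions of a bounded number of simplices.

The first lemma says that one simplex at the origin is the most efficient cover.

\begin{lem}\label{geom}
For $x_1,\dots,x_m\in[0,\infty)^d$ and $a_1,\dots,a_m\ge0$,
\[
\lambda\Big(\bigcup_{j=1}^m\Delta(x_j,a_j)\Big)\le G(a_1+\dots+a_m).
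\]
\end{lem}

\begin{proof}
For $x\ge0$, $\lambda(\Delta(x,a))$ is proportional to the volume of $\{s\in\Delta(0,a):s\le\ell-x\}$, where $\ell=(\ell_1,\dots,\ell_d)$. It is therefore nonincreasing in $x$, which settles $m=1$.

For $m\ge2$, let $t$ be the largest number in $[0,1]$ for which two of the simplices $\Delta(tx_j,a_j)$ meet. It exists because the simplices are compact and all meet when $t=0$. For parameters in $(t,1]$ they are disjoint. By the monotonicity just noted and by continuity, replacing every $x_j$ by $tx_j$ does not decrease the measure of the union.

Now suppose that $s\in\Delta(x,a)\cap\Delta(x',a')$, and let $z=x\wedge x'\ge0$. Then
\[
\langle x-z\rangle=\langle x\vee x'-x'\rangle\le\langle s-x'\rangle\le a',
\]
and likewise $\langle x'-z\rangle\le a$. Both simplices thus lie in $\Delta(z,a+a')$. Replace the two that meet by this one, and use induction on $m$.
\end{proof}

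The next lemma is a weighted form of the moment argument of Schmidt, Siegel and Srinivasan (1995).

\begin{lem}\label{count}
Let a nonempty set $S\subset\Rn$ carry a reflexive symmetric relation, called closeness, such that the points close to any given point have $\nu$-measure at most $w$. Let $\Xi\subset S$ be a random set with $P(\bk_1,\dots,\bk_m\in\Xi)\le\pi$ whenever no two of $\bk_1,\dots,\bk_m$ are close. Then, for $x>0$,
\[
P\big(\nu(\Xi)\ge x\nu(S)+mw\big)\le\pi x^{-m}.
\]
\end{lem}

\begin{proof}
Let $Z$ be the $\nu^{\otimes m}$-measure of the tuples in $\Xi^m$ with no two entries close. Then $EZ\le\pi\nu(S)^m$. On the event considered, choosing the entries one at a time gives $Z\ge(x\nu(S))^m$. Apply Markov's inequality.
\end{proof}

We now sort exceedances by the size of the simplex that they affect. Let $a_0\ge2$ and $\delta,\eta\in(0,1/2)$ be constants, to be chosen below, with $2\delta<\min_j\ell_j$. Put $b=\lceil\delta L\rceil$ and
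\[
\Rn'=\{\bk\in\Rn:\log\bk\ge2b\mathbf 1\},\qquad\bI_\bk=\{\bi:e^{-a_0}\bk\le\bi\le\bk\},
\]
\[
\Xi_0=\{\bk\in\Rn':H(\bI_\bk,p_{\bk,\cdot})\text{ occurs}\}.
\]
For $\bi\in\Rn$, let $z(\bi)$ have coordinates $\max(b,\lfloor\log i_j\rfloor)$. This map takes at most $L^d$ values $z$, all with $\langle z\rangle\le L$. Call $\bJ_z=\{\bi\in\Rn:z(\bi)=z\}$ a cell, and put
\[
h_z=\log\frac{C_0}{\min_{\bi\in\bJ_z}U_\bi}-\langle z\rangle.
\]
Two cells with $\|z-z'\|\ge2$ are at distance at least $e^b\ge|\bn|^\delta$. For $0\le a\le L$ we have $\{h_z>a\}=H(\bJ_z,q)$ with $q_\bi=C_0e^{-\langle z\rangle-a}\in[|\bn|^{-3},1)$. Since $\#\bJ_z\le e^{\langle z\rangle+d}$,
\begin{equation}\label{cell}
P(h_z>a)\le P\big(H(\bJ_z,e^\delta q)\big)\le C_0e^{d+1}e^{-a}.
\end{equation}
We also have
\begin{equation}\label{cover}
\bk\in\Rn'\setminus\Xi_0\text{ and }B_\bk\text{ fails}\ \Longrightarrow\ \log\bk\in\Delta(z,h_z)\text{ for some $z$ with }h_z>a_0.
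\end{equation}
Indeed, some $\bi\le\bk$ outside $\bI_\bk$ has $U_\bi<C_0/|\bk|$. For $z=z(\bi)$ this gives $z\le\log\bk$ and $h_z>\langle\log\bk-z\rangle$. One coordinate of $\log\bk-z$ is at least $\min(a_0,b)=a_0$, which proves (\ref{cover}).

For $t\ge1$, let $\Xi_1(t)$ be the set of $\bk\in\Rn'$ such that $\log\bk\in\Delta(z,h_z)$ for some $z$ with $a_0<h_z\le\eta t$.

\begin{lem}\label{bulk}
Assume (H1)--(H3), and fix $\eps\in(0,1)$ and $K\ge1$. One can choose $a_0,\delta,\eta$ and $C_1$ so that, for large $\bn$, $\nu(\Rn\setminus\Rn')\le\eps$ and the following holds. For all $1\le t\le KL$ and all deterministic $S\subset\Rn'$,
\begin{align}
P\big(|\nu(S\setminus\Xi_0)-e^{-\tau}\nu(S)|>\eps\big)&\le2\big(e^{-t}+\beta_\bn(\delta)e^{C_1t}\big),\label{local}\\
P\big(\nu(\Xi_1(t))>\eps\big)&\le L\big(e^{-t}+\beta_\bn(\delta)e^{C_1t}\big).\label{medium}
\end{align}
\end{lem}

\begin{proof}
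The first assertion holds for small $\delta$, since $\nu(\Rn\setminus\Rn')\le\sum_j2\delta/\ell_j+o(1)$. Write $\beta=\beta_\bn(\delta)$ and $\gamma=\eps/5$. If $a_0$ is large and $\delta$ is small, then uniformly in $\bk\in\Rn'$,
\begin{align*}
P\big(H(\bI_\bk,e^\delta p_{\bk,\cdot})\big)&\le1-P(B_\bk)+(e^\delta-1)C_0\le1-e^{-\tau}+\gamma=:y_1,\\
P\big(H(\bI_\bk,e^{-\delta}p_{\bk,\cdot})^c\big)&\le P(B_\bk)+dC_0e^{-a_0}+\delta C_0\le e^{-\tau}+\gamma=:y_2.
\end{align*}
Call $\bk,\bl$ close if $\|\log\bk-\log\bl\|\le a_0+1$. If they are not close, then $\bI_\bk$ and $\bI_\bl$ are at distance at least $|\bn|^\delta$. By (\ref{dec1}) and (\ref{dec2}), Lemma \ref{count} applies to $S\cap\Xi_0$ with $\pi=y_1^m+\beta$ and to $S\setminus\Xi_0$ with $\pi=y_2^m+\beta$. In both cases $w=(2a_0+3)^d/V$.

Take $m=\lceil2t/\gamma\rceil$ and, respectively, $x=y_i+\gamma\in[\gamma,2]$. Then $(y_i/x)^m\le e^{-t}$ and $x^{-m}\le e^{C_1t}$ for some $C_1\ge2$. Also $mw\ll L^{1-d}\to0$, because $d\ge2$. Outside the two exceptional events,
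\[
|\nu(S\setminus\Xi_0)-e^{-\tau}\nu(S)|\le2\gamma\nu(S)+mw\le\eps.
\]
This proves (\ref{local}).

For (\ref{medium}), take $\eta\le1/K$. For each $a=2^ja_0\le\eta t$, $j\ge0$, let $\Xi^a$ be the set of $\bk\in\Rn'$ such that $h_z>a$ for some $z$ with $\|z-\log\bk\|\le2a$. There are at most $L$ such $a$, and $\Xi_1(t)\subset\bigcup_a\Xi^a$.

The event $\{\bk\in\Xi^a\}$ has the form $H(\bJ,q)$, where $\bJ$ is a union of at most $(4a+1)^d$ cells. By (\ref{cell}), $P(H(\bJ,e^\delta q))\le e^{-a/2}$ if $a_0$ is large. Now call $\bk,\bl$ close if $\|\log\bk-\log\bl\|\le5a$. For points that are not close, the sets $\bJ$ are at distance at least $|\bn|^\delta$. Apply Lemma \ref{count} with
\[
m=\lceil4t/a\rceil\le5t/a,\qquad x=e^{-a/4},\qquad\pi=e^{-am/2}+\beta,\qquad w=(11a)^d/V.
\]
Outside an event of probability at most $e^{-t}+\beta e^{2t}$, we get
\[
\nu(\Xi^a)\le2e^{-a/4}+5\cdot11^d\,t\,a^{d-1}/V.
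\]
For large $a_0$, these bounds sum to at most $4e^{-a_0/4}+10\cdot11^d\eta^{d-1}(KL)^d/V$. This is at most $\eps$ if $a_0$ is large and $\eta$ is small.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Under $D^\sharp$ and with $t=KL$, the right sides of (\ref{local}) and (\ref{medium}) are at most $e^{-KL+o(L)}$. The event $B_\bk$ fails for $\bk\in\Xi_0$, so $A_\bn\le\nu(\Rn'\setminus\Xi_0)+\eps$. As $\eps$ and $K$ are arbitrary, (\ref{local}) gives (\ref{up}).

From now on take $K=2$, $t=2L$ and $y_0=G^{-1}(1-xe^\tau)\in(0,1]$.

\emph{Lower bound in (\ref{low}).} The event $\{U_{\mathbf 1}<c_0e^{-yL}\}$ has probability $c_0e^{-yL}$, and on it $B_\bk$ fails whenever $\log|\bk|\le yL$. Taking $y=1$ settles $x=0$. For $x>0$, take $y\in(y_0,1)$ and $S=\{\bk\in\Rn':\log|\bk|>yL\}$. Then $\nu(S)\le1-G(y)+o(1)$, and on the same event $A_\bn\le\nu(S\setminus\Xi_0)+\eps$. By (\ref{local}),
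\[
P\big(A_\bn\le e^{-\tau}(1-G(y))+3\eps\big)\ge c_0e^{-yL}-e^{-2L+o(L)}.
\]
For small $\eps$, the threshold on the left is less than $x$. Let $y\downarrow y_0$.

\emph{Upper bound in (\ref{low}).} Fix $0<y<y_0$. Call $z$ large if $h_z>2\eta L$. Go through the large $z$ in decreasing order of $h_z$, and retain each one that is at distance at least $2$ from all those retained before. For every large $z'$ there is a retained $z$ with $\|z-z'\|\le1$ and $h_{z'}\le h_z$, whence
\begin{equation}\label{enl}
\Delta(z',h_{z'})\subset\Delta(z-\mathbf 1,\lceil h_z\rceil+2d).
\end{equation}
Let $\mathcal E$ be the event that the retained values $h_z$ sum to at most $yL$.

Suppose that $\mathcal E$ fails. Let $z_1,\dots,z_m$ be the shortest initial segment of retained points whose values sum to more than $yL$. Then $m\le1+1/(2\eta)\le1/\eta$. The integers $a_j=\lceil\min(h_{z_j},L)\rceil-1$, $1\le j\le m$, lie in $[0,L]$ and satisfy $h_{z_j}>a_j$ and $\sum_ja_j\ge yL-m$. There are $L^{O(1)}$ possible lists $(z_j,a_j)_{j\le m}$. For each of them, (\ref{dec1}) and (\ref{cell}) give
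\[
P(h_{z_j}>a_j\text{ for all }j)\le Ce^{-yL}+\beta_\bn(\delta).
\]
Hence $P(\mathcal E^c)\le e^{-yL+o(L)}$.

On $\mathcal E$ there are at most $1/\eta$ retained points. The simplices on the right of (\ref{enl}) have nonnegative integer corners and integer sizes, and their total size is at most $yL+O(1)$. Let $S$ be the set of $\bk\in\Rn'$ for which $\log\bk$ lies in none of them. By Lemma \ref{geom} and the uniform convergence noted above,
\[
\nu(S)\ge1-G(y)-\eps-o(1).
\]
The set $S$ is random, but it belongs to a deterministic family of $L^{O(1)}$ sets, so we may apply (\ref{local}) to all of them at once. By (\ref{cover}) and (\ref{enl}), $B_\bk$ occurs for every $\bk\in S\setminus(\Xi_0\cup\Xi_1(2L))$. Therefore, outside an event of probability at most $e^{-yL+o(L)}$,
\[
A_\bn\ge\nu(S\setminus\Xi_0)-\nu(\Xi_1(2L))\ge e^{-\tau}(1-G(y))-4\eps.
\]
The right side exceeds $x$ for small $\eps$. Let $y\uparrow y_0$.
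\end{proof}

For the rest of this appendix the $X_\bi$ are independent. Put $\tilde p_{\bk,\bi}=-\log(1-p_{\bk,\bi})$. By (H2), $c_0\le|\bk|\tilde p_{\bk,\bi}\le C_2$ for some $C_2\ge1$. Take a Poisson process on $\Rn\times(0,\infty)$ whose intensity $d\omega$ is counting measure times Lebesgue measure. Say that the point $\omega=(\bi,t)$ covers the set
\[
\Gamma_\omega=\{\bk\in\Rn:\bk\ge\bi,\ t<\tilde p_{\bk,\bi}\}.
\]
The lowest point above $\bi$ has the law of $-\log(1-U_\bi)$. We may therefore identify $B_\bk$ with the event that $\bk$ is not covered.

Call $a=\log(C_2/(|\bi|t))$ the size of $\omega$. If $\bk\in\Gamma_\omega$, then $\log\bk\in\Delta(\log\bi,a)$. Points with $a\le0$ cover nothing and are discarded. We need two facts.
\begin{itemize}
\item[(P1)] $\mu(\Gamma_\omega)\le g(a):=(a+d)^d/d!$.
\item[(P2)] The points with size in $da$ have total intensity at most $CVe^{-a}da$. Those that cover a given $\bk$ have intensity at most $C_2(a+1)^de^{-a}da$.
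\end{itemize}
For (P1), attach to $\bk\in\Gamma_\omega$ the box $\prod_j\big[\sum_{l=i_j}^{k_j-1}l^{-1},\sum_{l=i_j}^{k_j}l^{-1}\big)$, which has volume $1/|\bk|$. These boxes are disjoint, and by (\ref{harm}) they lie in $\Delta(0,a+d)$. For (P2), note that the intensity at the site $\bi$ is $C_2|\bi|^{-1}e^{-a}da$, and use (\ref{harm}) again.

We also use two published estimates. Let $F$ be a bounded function of the process, and let $D_\omega F$ be its increment when $\omega$ is added. Wu (2000) proved that
\[
E(Fe^F)-Ee^F\log Ee^F\le E\Big[e^F\int\big(D_\omega F\,e^{D_\omega F}-e^{D_\omega F}+1\big)d\omega\Big].
\]
Suppose that $|D_\omega F|\le f(\omega)$. Apply the inequality to $\theta F$, use $xe^x-e^x+1\le x^2e^{|x|}/2$, and integrate in $\theta$ (Herbst's argument). This gives
\begin{equation}\label{wu}
\log Ee^{\theta(F-EF)}\le\frac{\theta^2}2\int f^2e^{|\theta|f}d\omega,\qquad\Var F\le\int f^2d\omega.
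\end{equation}
Gieringer and Last (2017) use bounds of this kind for Boolean models. Next, consider a sum of $N$ variables bounded by $M$ that have a dependency graph of maximal degree $D$. By F\'eray, M\'eliot and Nikeghbali (2016, Chapter 9), its $r$th cumulant has modulus at most
\begin{equation}\label{fmn}
2^{r-1}r^{r-2}N(D+1)^{r-1}M^r.
\end{equation}

From here on $b$ denotes a truncation level. For $S\subset\Rn$, let $T^b(S)$ be the $\mu$-measure of the part of $S$ not covered by points of size at most $b$, and let $T^b=T^b(\Rn)$. By (P1), (P2) and (\ref{wu}), both $\sigma_\bn^2$ and $\Var T^b(S)$ are at most $CV$. A point of size greater than $b$ exists with probability at most $CVe^{-b}$. Hence
\begin{equation}\label{trunc}
T^b\ge T_\bn,\qquad E(T^b-T_\bn)^2\le CV^3e^{-b}\to0\quad\text{if }b\ge L^{1/3}.
\end{equation}

\begin{lem}\label{laplace}
Let $b\ge L^{1/3}$, $\theta\in\mathbb R$ and the deterministic set $\Gamma\subset\Rn$ depend on $\bn$ in such a way that $\theta b^{d-1}\to0$ and $\mu(\Gamma)=o(V)$. Then $Y=T^b(\Rn\setminus\Gamma)$ satisfies
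\[
\log Ee^{\theta(Y-EY)}=\tfrac12\theta^2\sigma_\bn^2+o(\theta^2V).
\]
\end{lem}

\begin{proof}
Fix $R>0$, and let $\mathcal F$ be generated by the points of size at most $R$. Write $Y-EY=Y_1+Y_2+Y_3$, where
\[
Y_1=E(T^b\mid\mathcal F)-ET^b,\qquad Y_2=T^b-E(T^b\mid\mathcal F),\qquad Y_3=ET^b(\Gamma)-T^b(\Gamma).
\]
Put $\psi(Z)=\log Ee^{\theta Z}$ and fix $s\in\mathbb R$. For large $\bn$ we have $|s\theta|g(a)\le1+a/2$ for all $0\le a\le b$.

Apply (\ref{wu}) conditionally on $\mathcal F$, with $f=g(a)$. This gives
\[
\psi(sY_2)\le Cs^2\theta^2V\eps_R,\qquad\Var Y_2\le CV\eps_R,\qquad\eps_R:=\int_R^\infty g(a)^2e^{-a/2}da.
\]
For $Y_3$ take $f(\omega)=\mu(\Gamma\cap\Gamma_\omega)$. Since $f^2\le g(a)\sum_{\bk\in\Gamma\cap\Gamma_\omega}|\bk|^{-1}$, the second part of (P2) gives
\[
\psi(sY_3)\le Cs^2\theta^2\mu(\Gamma)\int_0^\infty g(a)(a+1)^de^{-a/2}da=o(\theta^2V).
\]

The term of $Y_1$ with index $\bk$ has modulus at most $1/|\bk|$. It depends only on the points $(\bi,t)$ with $\|\log\bi-\log\bk\|\le R$. Group these terms according to $\lfloor\log\bk\rfloor$. We obtain $O(V)$ variables bounded by $2^d$, with a dependency graph whose degree is bounded in terms of $R$ and $d$. By (\ref{fmn}), the $r$th cumulant of $Y_1$ has modulus at most $r!\,C_R^rV$. As $\theta\to0$,
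\[
\psi(sY_1)=\tfrac12s^2\theta^2\Var Y_1+o(\theta^2V).
\]
By (\ref{trunc}) and the bound on $\Var Y_2$, we have $|\Var Y_1-\sigma_\bn^2|\le C\sqrt{\eps_R}\,V+o(V)$.

Finally, let $0<\alpha<1/2$ and $\alpha'=1-2\alpha$. By convexity of $\psi$,
\begin{align*}
\psi(Y-EY)&\le\alpha'\psi(Y_1/\alpha')+\alpha\psi(Y_2/\alpha)+\alpha\psi(Y_3/\alpha),\\
\psi(\alpha'Y_1)&\le\alpha'\psi(Y-EY)+\alpha\psi(-\alpha'Y_2/\alpha)+\alpha\psi(-\alpha'Y_3/\alpha).
\end{align*}
Insert the estimates above and divide by $\theta^2V$. Let $\bn\to\infty$, then $R\to\infty$, and then $\alpha\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{mod}]
(i) By independence,
\[
\operatorname{Cov}(\ind_{B_\bk},\ind_{B_\bl})=P(B_\bk)P(B_\bl)\Big(\exp\Big\{\sum_{\bi\le\bk\wedge\bl}\min(\tilde p_{\bk,\bi},\tilde p_{\bl,\bi})\Big\}-1\Big).
\]
This is nonnegative, and it is at least $e^{-2C_2}c_02^{-d}$ if $\bk\le\bl\le2\bk$. Summing over these pairs gives $V\ll\sigma_\bn^2$, so $\sigma_\bn^2\asymp V$. Asymptotic normality follows from (\ref{trunc}) and Lemma \ref{laplace} with $b=L^{1/3}$, $\Gamma=\emptyset$ and $\theta=s/\sigma_\bn$, $s\in\mathbb R$.

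Suppose that $p_{\bk,\bi}$ does not depend on $\bi$. Put $s=\log\bl-\log\bk$ and $\|s\|_*=\max(\sum_js_j^+,\sum_js_j^-)$, so that $|\bk\wedge\bl|/\max(|\bk|,|\bl|)=e^{-\|s\|_*}$. The covariance is at most $Ce^{-\|s\|_*}$, and dominated convergence gives
\[
\frac{\sigma_\bn^2}V\to e^{-2\tau}\int_{\mathbb R^d}\big(\exp(\tau e^{-\|s\|_*})-1\big)ds.
\]
Summing over orthants, the unit ball of $\|\cdot\|_*$ has volume $\sum_j\binom dj/(j!(d-j)!)=\binom{2d}d/d!$. Hence $\int e^{-m\|s\|_*}ds=\binom{2d}dm^{-d}$, and expanding the exponential gives the stated limit.

(ii) Put
\[
\varphi(w)=(d!\,e^\tau w)^{1/d},\qquad b=\frac{v^{1/d}}{\log L},\qquad\theta_0=v^{1/d-1}\sqrt{\log L}.
\]
Then $b\ge L^{1/3}$ and $\theta_0b^{d-1}\to0$. From the definition of $J_\bn$,
\[
J_\bn(v)\asymp\min(v^2/V,v^{1/d})\to\infty,\qquad J_\bn(v)\le\varphi(v),\qquad J_\bn(cv)\ge c^2J_\bn(v)\quad(0<c\le1).
\]
Define a deterministic measure by $\bar\mu(S)=ET^b(S)$. Its density with respect to $\mu$ lies between $P(B_\bk)\ge e^{-C_2}$ and $P(B_\bk)+CVe^{-b}$. For fixed $k_0$, the $\bk$ with $\min_jk_j<k_0$ and with $\log\bk$ in a given simplex of size $a\ge1$ have $\mu$-measure $O(a^{d-1})$. Thus (H3) and (P1) give
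\begin{equation}\label{mean}
\bar\mu(\Gamma_\omega)\le(1+o(1))e^{-\tau}a^d/d!\qquad\text{uniformly for sizes }a>b.
\end{equation}

\emph{Upper bound for the probability.} Let $\eps=1/M$ with an integer $M\ge3$. Let $\Gamma$ be the set covered by the points of size greater than $b$, and let $\Sigma$ be the sum of their sizes. By (P2),
\[
Ee^{(1-\eps)\Sigma}\le\exp\Big(CV\int_b^\infty e^{-\eps a}da\Big)\to1.
\]
By (\ref{mean}), $\varphi(\bar\mu(\Gamma))\le(1+o(1))\Sigma$. Therefore
\begin{equation}\label{big}
P(\bar\mu(\Gamma)\ge w)\le2e^{-(1-2\eps)\varphi(w)},\qquad w\ge0.
\end{equation}

Condition on the points of size greater than $b$. Then $T_\bn=T^b(\Rn\setminus\Gamma)$, and its conditional mean is at least $ET_\bn-\bar\mu(\Gamma)$. Put $v'=(1-\eps)v$, and suppose that $w\le\bar\mu(\Gamma)<w+\eps v$, where $w=j\eps v$ and $0\le j\le M-2$. The event $T_\bn\le ET_\bn-v$ then requires $T_\bn$ to fall below its conditional mean by at least $v'-w\ge\eps v$.

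Here $\mu(\Gamma)\le e^{C_2}v=o(V)$. Since Lemma \ref{laplace} holds for arbitrary sequences, it holds uniformly over these $\Gamma$ and over $|\theta|\le\theta_0$. Use Chernoff's bound with $\theta=-\min\{(v'-w)/\sigma_\bn^2,\theta_0\}$. According to which term is the minimum, the conditional probability is at most
\[
\exp\Big(-(1-\eps)\frac{(v'-w)^2}{2\sigma_\bn^2}\Big)\qquad\text{or}\qquad e^{-\eps v\theta_0/3}\le e^{-\varphi(v)}.
\]
Multiply by (\ref{big}) and sum over $j$. Use (\ref{big}) once more for the remaining case $\bar\mu(\Gamma)\ge v'$. We obtain
\[
P(T_\bn\le ET_\bn-v)\le2Me^{-(1-2\eps)J_\bn(v')}\le2Me^{-(1-2\eps)(1-\eps)^2J_\bn(v)}.
\]
As $M$ is arbitrary, this is the required upper bound.

\emph{Lower bound for the probability.} Let $w$ attain the minimum in $J_\bn(v)$. Passing to subsequences, we may assume that $w/v\to\xi\in[0,1]$.

If $\xi<1$, then $(v-w)^2/(2\sigma_\bn^2)\le\varphi(v)$ gives $v/V\ll v^{1/d-1}$. So Lemma \ref{laplace} applies with $\theta=sv/\sigma_\bn^2$ for each fixed $s$. By the G\"artner--Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6),
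\begin{equation}\label{ge}
\log P(Y-EY\le-x)\sim-\frac{x^2}{2\sigma_\bn^2}
\end{equation}
for $Y$ as in that lemma and any $x=x_\bn$ such that $x/v$ has a positive finite limit.

If $\xi=0$, apply (\ref{ge}) with $Y=T^b$ and $x=v+1$. By (\ref{trunc}) this suffices, because $v^2/(2\sigma_\bn^2)\le(1+o(1))J_\bn(v)$.

Let $\xi>0$. Fix $\eps>0$, and put $y=\varphi((1+2\eps)w)$ and $\Gamma=\{\bk:\log|\bk|\le y\}$. Then $b<y=o(L)$, so $\Gamma\subset\Rn$. Comparison with an integral and the proof of (P1) give $y^d/d!\le\mu(\Gamma)\le g(y)$. As in (\ref{mean}), it follows that $\bar\mu(\Gamma)\sim(1+2\eps)w$. By (\ref{trunc}), $Y=T^b(\Rn\setminus\Gamma)$ has $EY\le ET_\bn-(1+\eps)w$.

With probability at least $c_0e^{-y}/2$ there is a point $(\mathbf 1,t)$ with $t<c_0e^{-y}$. Such a point covers $\Gamma$ and so forces $T_\bn\le Y$. Its size exceeds $b$, so its existence is independent of $Y$. Hence
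\[
P(T_\bn\le ET_\bn-v)\ge\tfrac12c_0e^{-y}\,P\big(Y-EY\le-(v-w)+\eps w\big).
\]
If $\xi=1$, the last probability tends to $1$ by Chebyshev's inequality. If $\xi<1$, bound it below by (\ref{ge}) with $x=v-w$. In both cases
\[
-\log P(T_\bn\le ET_\bn-v)\le(1+2\eps+o(1))J_\bn(v).
\]
Let $\eps\to0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{as}]
Let $Z$ be the upper limit in question. By Theorem \ref{mod}(i), $\liminf P(\sqrt V|A_\bn-e^{-\tau}|\ge M)>0$ for every $M$, whatever the values of $EA_\bn$. Hence $P(Z\ge M)>0$. Since $U_\bi>0$ a.s., each $X_\bi$ exceeds only finitely many of its levels $u_{\bk,\bi}$. Deleting finitely many sites from the definition of the $B_\bk$ therefore changes $T_\bn$ by an a.s.\ bounded amount. So $Z$ is a.s.\ equal to a tail variable, and Kolmogorov's zero--one law gives $Z=\infty$ a.s.
\end{proof}

\section*{Appendix B: Proofs for Section 3}
\refstepcounter{section}

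Decoupling at the price of a small change of levels is known in percolation theory as sprinkling. Muirhead (2023) proved such an inequality for two monotone events of a normal vector, and his proof also adds independent normal constants to the coordinates. We need a version for many events with an exponentially small error.

\begin{lem}\label{sprinkle}
Under (\ref{cov}), for fixed $\delta\in(0,1)$ and large $\bn$,
\[
\beta_\bn(\delta)\le(L^2+1)\exp\Big(-\frac{\delta^2}{72L\rho(|\bn|^\delta)}\Big).
\]
\end{lem}

\begin{proof}
Take $\bI_1,\dots,\bI_m$ and $q$ as in the definition, and put $r=\rho(|\bn|^\delta)$. Let $X'$ have independent restrictions to the sets $\bI_j$, each distributed as the corresponding restriction of $\mathbf X$. Let $Z,Z_1,\dots,Z_m$ be standard normal, and take $\mathbf X,X',Z,Z_1,\dots,Z_m$ independent. For $\bi\in\bI_j$ put
\[
X^0_\bi=X_\bi+\sqrt rZ_j,\qquad X^1_\bi=X'_\bi+\sqrt rZ.
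\]
Their covariances $r^0$ and $r^1$ agree within each block, and $r^0\le r=r^1$ between blocks.

Let $f=\prod_jf_j$, where $f_j$ is a smooth $[0,1]$-valued function of block $j$ with bounded derivatives. Suppose that the $f_j$ are all nondecreasing or all nonincreasing. Then $\partial_\bi\partial_{\bi'}f\ge0$ for $\bi,\bi'$ in different blocks, and the Gaussian interpolation formula gives
\[
Ef(X^1)-Ef(X^0)=\frac12\int_0^1\sum_{\bi,\bi'}(r^1_{\bi,\bi'}-r^0_{\bi,\bi'})\,E\,\partial_\bi\partial_{\bi'}f\big(\sqrt sX^1+\sqrt{1-s}X^0\big)\,ds\ge0.
\]
Put $H_j(u)=\{x:x_\bi>u_\bi\text{ for some }\bi\in\bI_j\}$. By monotone smoothing, the inequality $Ef(X^0)\le Ef(X^1)$ extends to the indicators of $\bigcap_jH_j(u)$ and $\bigcap_jH_j(u)^c$. For $\zeta>0$ and $\pi=\overline\Phi(\zeta/\sqrt r)$ we get
\begin{align*}
P\Big(\mathbf X\in\bigcap_jH_j(u)\Big)&\le P\Big(X^0\in\bigcap_jH_j(u-\zeta)\Big)+m\pi\\
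&\le P\Big(X^1\in\bigcap_jH_j(u-\zeta)\Big)+m\pi\\
&\le\prod_jP\big(\mathbf X\in H_j(u-2\zeta)\big)+(m+1)\pi.
\end{align*}
The same chain holds for the complements $H_j^c$, with $u+\zeta$ and $u+2\zeta$.

Choose $u_\bi$ with $\overline\Phi(u_\bi)=q_\bi$, so that $u_\bi\le\sqrt{6L}$, and take $\zeta=\delta/(6\sqrt L)$. The function $\Phi'(u)/\overline\Phi(u)$ is at most $1+u_+$, and hence at most $3\sqrt L$ for $u\le\sqrt{6L}+2\zeta$. Therefore $\overline\Phi(u_\bi-2\zeta)\le e^\delta q_\bi$ and $\overline\Phi(u_\bi+2\zeta)\ge e^{-\delta}q_\bi$. Since $\pi\le e^{-\zeta^2/(2r)}$, the lemma follows.
\end{proof}

The next lemma is the classical Berman estimate, in the uniform form that we need.

\begin{lem}\label{berman}
Assume (\ref{cov}) with $\rho(t)\log t\to0$, and fix $M$. Then
\[
P(B_\bk)-\exp\Big(-\sum_{\bi\le\bk}p_{\bk,\bi}\Big)\to0\qquad\text{as }|\bk|\to\infty,
\]
uniformly over all levels with $\max_\bi p_{\bk,\bi}\le M/|\bk|$.
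\end{lem}

\begin{proof}
Put $N=|\bk|$ and $u=\min_\bi u_{\bk,\bi}$, so that $e^{-u^2}\ll N^{-2}\log N$. By the Normal Comparison Lemma (Leadbetter, Lindgren and Rootz\'en (1983), Section 4.2),
\[
\Big|P(B_\bk)-\prod_{\bi\le\bk}(1-p_{\bk,\bi})\Big|\ll\sum_{\bi\ne\bj}|r_{\bi,\bj}|\exp\Big(-\frac{u^2}{1+|r_{\bi,\bj}|}\Big).
\]
The pairs with $\|\bi-\bj\|\le N^\alpha$ contribute $O(N^{1+d\alpha-2/(1+\rho(1))}\log N)$, which tends to $0$ for small $\alpha>0$. The other pairs contribute $O(\rho(N^\alpha)N^{2\rho(N^\alpha)}\log N)$, which also tends to $0$. The product differs from the exponential by $O(1/N)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{gauss}]
In both cases (H3) follows from Lemma \ref{berman}. In case (i), $1/(L^2\rho(|\bn|^\delta))\to\infty$. So Lemma \ref{sprinkle} gives $D^\sharp$, and Theorem \ref{main} applies.

In case (ii), use Lemma \ref{bulk} with $K=1$, $4\eps<x$ and $S=\Rn'$. Suppose that no $z$ has $h_z>\eta t$, and that neither of the events in (\ref{local}) and (\ref{medium}) occurs. Then (\ref{cover}) gives $|A_\bn-e^{-\tau}|\le4\eps$. Using (\ref{cell}), we conclude that for $1\le t\le L$,
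\[
P(|A_\bn-e^{-\tau}|\ge x)\le(L+2)\big(e^{-t}+\beta_\bn(\delta)e^{C_1t}\big)+CL^de^{-\eta t}.
\]
By Lemma \ref{sprinkle}, $\beta_\bn(\delta)\le\exp(-c'L^\kappa)$ for some $c'>0$. Take $t=\min\{1,c'/(2C_1)\}L^\kappa$.
\end{proof}

\begin{proof}[\bf Proof of Example \ref{example}]
Partition $\mathbb Z^d$ into cubes of side $2^m$ with a uniformly random offset. The probability that $\bi$ and $\bi'$ lie in the same cube is $\prod_j(1-2^{-m}|i_j-i'_j|)_+$. For each offset, the indicator of lying in the same cube is a positive semidefinite kernel. Hence $r$ is a covariance function, and $r(\mathbf 0)=1$. Condition (\ref{cov}) holds with
\[
\rho(t)=\sum_{2^m>t}w_m\le1-w_0,\qquad\rho(t)\ll(\log t)^{-1-\kappa}.
\]
The assumptions on the levels hold because $p_{\bk,\bi}=1-e^{-\tau/|\bk|}$.

As in Mittal and Ylvisaker (1975), we split off a common normal component. If $2^m\ge2\|\bn\|$, then $\Rn$ lies in a single cube with probability at least $2^{-d}$. So $r(\bi-\bi')-s_\bn^2$ is positive semidefinite on $\Rn$, where
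\[
s_\bn^2=2^{-d}\sum_{2^m\ge2\|\bn\|}w_m\asymp L^{-1-\kappa}.
\]
On $\Rn$ we may thus write $X_\bi=X'_\bi+s_\bn Z$, with $Z$ standard normal and independent of $X'$.

For $|\gamma|\le1$, let $P_\gamma$ be the law obtained by giving $Z$ the mean $\gamma/(s_\bn\sqrt L)$. It shifts every $X_\bi$ by $\gamma/\sqrt L$, and
\begin{equation}\label{chi}
E\big[(dP_\gamma/dP)^2\big]=\exp\big(\gamma^2/(s_\bn^2L)\big)\le\exp(C\gamma^2L^\kappa).
\end{equation}
Since $u_\bk\sim\sqrt{2\log|\bk|}$, we have, uniformly over $\bk\in\Rn$ with $|\bk|\ge L$,
\[
|\bk|\,\overline\Phi\big(u_\bk-\gamma/\sqrt L\big)=\tau\exp\big(\gamma\sqrt{2L^{-1}\log|\bk|}\big)+o(1).
\]
The remaining $\bk$ have $\nu$-measure $o(1)$. By Lemma \ref{berman},
\[
E_\gamma A_\bn\to f(\gamma):=\int\exp\big(-\tau e^{\gamma\sqrt{2\langle s\rangle}}\big)\,\lambda(ds).
\]
The function $f$ is smooth, with $f(0)=e^{-\tau}$ and $f'(0)<0$. For small $x>0$ there are therefore $\gamma_\pm=O(x)$ with $f(\gamma_\pm)=e^{-\tau}\pm3x$.

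Let $\mathcal E_\pm=\{\pm(A_\bn-e^{-\tau})\ge x\}$. As $0\le A_\bn\le2$, we have $P_{\gamma_\pm}(\mathcal E_\pm)\ge x/2$ for large $\bn$. The Cauchy--Schwarz inequality and (\ref{chi}) give
\[
P(\mathcal E_\pm)\ge\tfrac14x^2\exp(-C\gamma_\pm^2L^\kappa),
\]
which implies (\ref{exlow}) for large $\bn$.
\end{proof}

\end{document}
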